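# The largest optimal correction of an infeasible system of Linear Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

An infeasible system $Ax\le b$ of $m$ inequalities in $n<m$ unknowns can be repaired by changing both $A$ and $b$. Let $\rho$ be the infimum of the Frobenius norm of such a change. We ask how large $\rho$ can be in comparison with the data. For equations, where the repair is the Total Least Squares, the answer does not depend on $m$. For inequalities we prove that
$$\rho\le \frac{\|[A,b]\|_2}{\sqrt{\lceil m/(m-n)\rceil}},$$
and that equality is attained for all $m>n\ge1$. The rounding comes from Tverberg's theorem. We also find the exact constant when equations and nonnegative variables are present, as long as the constraints outnumber the free variables. When the data are measured in the Frobenius norm, we prove that a system built from $m-n$ mutually orthogonal regular simplices is a worst case if $m\ge 2n$, if $m\equiv 0$ or $1 \pmod{m-n}$, or if $m\le(1+c)n$ for a very small absolute constant $c>0$. For the remaining sizes this system is within 4% of the worst case.

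## 1 Introduction

When a linear model has no solution, one remedy is to move its coefficients as little as possible until it has one. Amaral and Barahona [AmBa05a] studied this correction for the system $Ax\le b$ and the Frobenius norm. They showed that every local minimizer is a Total Least Squares (TLS) solution for the active constraints. Its cost is therefore a singular value of a submatrix of $[A,b]$, but this submatrix is not known in advance.

We ask what can be guaranteed without knowing it. *Among all systems of $m$ inequalities in $n$ unknowns, which is the most expensive to correct, relative to the norm of its data?* The answer gives a budget that suffices for every model of that size, and a scale on which the inconsistency of a given model can be read.

The answer is a step function of $m$. With $n=100$, the largest ratio between the optimal correction and the spectral norm of the data is $1/\sqrt2$ for all $m\ge200$. It falls to $1/\sqrt3$ at $m=199$, stays there down to $m=150$, and falls to $1/2$ at $m=149$. In general it equals $\lceil m/(m-n)\rceil^{-1/2}$ (Theorem 5.3). To attain it, divide the constraints into $m-n$ groups of nearly equal sizes, give each group its own variables, and let its rows form a regular simplex.

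For the Frobenius norm of the data the question is harder, because all the groups contribute to the norm. We show that the same system is extremal when $m\ge2n$, when $m\equiv0$ or $1\pmod{m-n}$, and when $m/n$ is close enough to 1 (Theorem 5.7). For the other sizes we determine the worst ratio only to within 4%.

Section 2 reviews earlier work and section 3 states the problem. In section 4 we compare it with the TLS and introduce the matrix on which the proofs rest. The results are proved in section 5, and section 6 describes what remains open.

## 2 Work on the size of corrections

The simultaneous correction of $A$ and $b$ goes back to Vatolin [Vato86]. Its connection with the TLS was established in [AmBa05a] and used algorithmically in [AmBa05b]. Moosaei and Hladík [MoHl21] gave optimality conditions, bounds on the optimal value and results on its attainment. The optimal value is also a distance to ill-posedness in the sense of Renegar [Rene95], so our question asks for the smallest condition number of an infeasible system of a given size. Amelunxen and Lotz [AmLo14] treat such distances as singular values restricted to cones and estimate them for random data. We know of no earlier determination of their largest value for general $m$ and $n$.

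Sums of simplices are familiar from other extremal problems. Böröczky and Wintsche [BoWi03] proposed them as optimal for covering a sphere with few caps. That problem measures the largest violation rather than the sum of squares, and our results do not address it. Gluskin and Litvak [GlLi08] proved that a polytope in $\Re^n$ with $n+k$ vertices has asymmetry at least $n/k$. The trace estimate (4) below is of the same kind. It gives the bound $\sqrt{(m-n)/m}$, and most of our work goes into the case where $m-n$ does not divide $m$.

Our proofs use the eigenvalues of an auxiliary copositive matrix. For $m=5$ and $n=3$, inequality (6) has the form of the condition $\lambda_1+\lambda_3+\lambda_4\ge0$ of McDonald and Neumann [McNe00] for symmetric nonnegative matrices of order five. Ding, Hu, Liu and Zhou [DHLZ26] have recently compared eigenvalues of nonnegative matrices by a topological argument.

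We borrow Sarkaria's proof [Sark92] of Tverberg's theorem [Tver66], determinantal sampling [Lyon03], and the majorization argument for Hadamard products of Bapat and Sunder [BaSu85]. The grouping of constraints in Theorem 5.6 is in the spirit of spectral clustering [LeOT14].

## 3 Problem formulation

Let $A\in\Re^{m\times n}$ and $b\in\Re^m$, with $m>n\ge1$. The cost of the optimal correction is
$$\rho(A,b)=\inf\{\|[H,p]\|_F:\ (A+H)x\le b-p\ \text{ for some } x\in\Re^n\}.$$
We write $z^+$ for the componentwise positive part of $z$, and $\|z\|$ for its Euclidean norm.

Fix $x$ and put $y^T=[x^T,1]$. Every correction that makes $x$ feasible satisfies $\|[H,p]y\|\ge\|(Ax-b)^+\|$. The rank one matrix $-(Ax-b)^+y^T/\|y\|^2$ is such a correction. This gives the formula of [AmBa05a],
$$\rho(A,b)=\inf_x\frac{\|(Ax-b)^+\|}{\sqrt{1+\|x\|^2}},\tag{1}$$
and shows that the cost is the same if $[H,p]$ is measured in the spectral norm. Taking $x=0$, or letting $x$ tend to infinity along a ray, we get
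$$\rho(A,b)\le\min\{\|b\|,\rho(A)\},\qquad\text{where }\ \rho(A)=\min_{\|y\|=1}\|(Ay)^+\|.\tag{2}$$

The quantities to be determined are
$$R_2(m,n)=\sup_{[A,b]\neq0}\frac{\rho(A,b)}{\|[A,b]\|_2},\qquad R_F(m,n)=\sup_{[A,b]\neq0}\frac{\rho(A,b)}{\|[A,b]\|_F}.$$
Put
$$k=m-n,\qquad m=rk+s\quad(0\le s<k),\qquad t=\lceil m/k\rceil ,$$
with $r$ and $s$ integers. Let $m_1,\dots,m_k$ consist of $s$ numbers equal to $r+1$ and $k-s$ numbers equal to $r$, and let
$$T=\sum_{j=1}^k m_j(m_j-1)=2rn-r(r-1)k .$$

We denote the vector of ones by $\mathbf 1$, the Hadamard product by $\circ$, and the trace inner product by $\langle\cdot,\cdot\rangle$. The principal submatrix of $X$ on an index set $J$ is $X_J$, and $X\preceq Y$ means that $Y-X$ is positive semidefinite.

## 4 Comparison with the Total Least Squares

For the equations $Ax=b$, the infimum of the correction cost is $\sigma_{n+1}([A,b])$. The analogues of $R_2$ and $R_F$ are therefore $1$ and $1/\sqrt{n+1}$, whatever the value of $m$. Both are attained when $[A,b]$ has orthonormal columns.

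Let $\sigma_1\ge\dots\ge\sigma_n$ be the singular values of $A$. For inequalities, the identity $\|(Ay)^+\|^2+\|(-Ay)^+\|^2=\|Ay\|^2$ gives
$$2\rho(A)^2\le\sigma_n^2.\tag{3}$$
The number of constraints enters through the following result.

**Theorem 4.1.** *Suppose that $\rho(A)=1$, and let $Q$ be the orthogonal projector onto the null space of $A^T$. Then $Q$ has rank $k$. The matrix*
$$M=(I-AA^T)^{-1}$$
*equals the identity on the range of $Q$, and on the range of $A$ it has the eigenvalues $-\mu_j$, where*
$$\mu_j=\frac1{\sigma_j^2-1},\qquad 0<\mu_1\le\dots\le\mu_n\le1 .$$
*Moreover $M$ is copositive, that is, $u^TMu\ge0$ for all $u\ge0$.*

**Proof -** By (3) we have $\sigma_n^2\ge2$, which gives the rank and the eigenvalues. For $u\ge0$ and any $y$,
$$\|Ay+u\|^2\ge\|(Ay)^+\|^2\ge\|y\|^2 .$$
Taking $y=-(A^TA-I)^{-1}A^Tu$ we obtain
$$0\le\|Ay+u\|^2-\|y\|^2=u^T\big(I-A(A^TA-I)^{-1}A^T\big)u=u^TMu.\qquad\diamondsuit$$

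We will use three consequences. The eigenvalues show that $2Q-I\preceq M\preceq Q$. Since $M$ is negative definite on the range of $A$, we have $Qu\ne0$ for every nonzero $u\ge0$. Finally, copositivity on one and on two coordinates gives $M_{ii}\ge0$ and $M_{ij}\ge-\sqrt{M_{ii}M_{jj}}$.

Put $\tau=\operatorname{tr}M=k-\sum_j\mu_j$. Then $\tau\ge0$, and the Cauchy–Schwarz inequality yields
$$\|A\|_F^2=n+\sum_{j=1}^n\frac1{\mu_j}\ \ge\ n+\frac{n^2}{k}=\frac{mn}{k}.\tag{4}$$

## 5 The worst case for inequalities

### 5.1 Systems built from simplices

For $l\ge1$, let $A_l\in\Re^{l\times(l-1)}$ satisfy $A_l^TA_l=lI$ and $\mathbf 1^TA_l=0$. Its rows are the vertices of a regular simplex centered at the origin. For $l=1$ it has one row and no columns. Define
$$A_*=\mathit{blockdiag}(A_{m_1},\dots,A_{m_k})\in\Re^{m\times n},\qquad b_*=-\mathbf 1/\sqrt m .$$

**Theorem 5.1.** *We have $\rho(A_*,b_*)=1$, and this infimum is attained. Moreover $\|[A_*,b_*]\|_2^2=t$ and $\|[A_*,b_*]\|_F^2=T+1$.*

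**Proof -** Let $z\in\Re^l$ have sum $\beta\ge0$, and put $z^-=(-z)^+$. We claim that
$$(l-1)\|z^+\|^2\ge\|z^-\|^2+(1-1/l)\beta^2 .$$
For $z\ge0$ this is the Cauchy–Schwarz inequality. Otherwise $z$ has at most $l-1$ positive entries, and
$$(l-1)\|z^+\|^2\ge(\mathbf 1^Tz^+)^2=(\beta+\mathbf 1^Tz^-)^2\ge\beta^2+\|z^-\|^2 .$$

Apply the claim to $z=A_ly+\eta\mathbf 1/\sqrt l$ with $\eta\ge0$. Here $\|z\|^2=l\|y\|^2+\eta^2$ and $\beta^2=l\eta^2$. Adding $\|z^+\|^2$ to both sides and dividing by $l$ gives
$$\big\|(A_ly+\eta\mathbf 1/\sqrt l)^+\big\|^2\ge\|y\|^2+\eta^2.\tag{5}$$
Summing (5) over the blocks, with $\eta^2=m_j/m$ in block $j$, we get $\|(A_*x-b_*)^+\|^2\ge\|x\|^2+1$. Equality holds at $x=0$, so (1) gives the first statement.

The columns of $[A_*,b_*]$ are orthogonal. Block $j$ has $m_j-1$ columns of squared length $m_j$, and $\|b_*\|=1$. This gives both norms. $\diamondsuit$

### 5.2 The spectral norm

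The next result is the linear form of Tverberg's theorem, and we recall Sarkaria's proof. It uses the colorful Carathéodory theorem of Bárány [Bara82]: given more than $d$ finite subsets of $\Re^d$, each with the origin in its convex hull, one can choose a point from each so that the origin is in the convex hull of the chosen points.

**Theorem 5.2.** *Let $V$ be a matrix of rank at most $k$ with more than $(l-1)k$ columns. Then there are nonnegative vectors $u_1,\dots,u_l$, with disjoint supports and not all zero, such that $Vu_1=\dots=Vu_l$.*

**Proof -** Let $e_1,\dots,e_l$ be the unit vectors of $\Re^l$. To each column $v_i$ associate the $l$ matrices $v_i(e_a-\mathbf 1/l)^T$, whose sum is zero. All these matrices lie in one space of dimension at most $(l-1)k$. Hence there are indices $a(i)$ and a nonzero vector $\alpha\ge0$ with
$$\sum_i\alpha_iv_i(e_{a(i)}-\mathbf 1/l)^T=0 .$$
Let $u_a$ agree with $\alpha$ where $a(i)=a$ and vanish elsewhere. Column $a$ of this equation reads $Vu_a=V\alpha/l$. $\diamondsuit$

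**Theorem 5.3.** *Let $m>n\ge1$ and $t=\lceil m/(m-n)\rceil$. If $\rho(A)>0$, then*
$$\sum_{j=1}^{t-1}\frac{\rho(A)^2}{\sigma_j^2-\rho(A)^2}\le1.\tag{6}$$
*Consequently $\rho(A,b)\le\rho(A)\le\|A\|_2/\sqrt t$ for all $A$ and $b$, and*
$$R_2(m,n)=\Big\lceil\frac m{m-n}\Big\rceil^{-1/2}.$$

**Proof -** Scale $A$ so that $\rho(A)=1$. Since $m>(t-1)k$, Theorem 5.2 gives nonnegative $u_1,\dots,u_t$ with disjoint supports and $Qu_1=\dots=Qu_t$. One of them is nonzero, so the common image is nonzero, and then all of them are nonzero.

These vectors form an orthogonal basis of a space $U$ of dimension $t$. By copositivity, the compression of $M$ to $U$ has trace
$$\sum_{a=1}^t\frac{u_a^TMu_a}{\|u_a\|^2}\ge0 .$$

We now compute this trace in another basis. The differences $u_a-u_t$ span a subspace $U_0$ of dimension $t-1$, which lies in the range of $A$. By Ky Fan's principle, the trace of $M$ on $U_0$ is at most $-(\mu_1+\dots+\mu_{t-1})$. The remaining direction of $U$ contributes at most 1, because $M\preceq I$. Hence $\mu_1+\dots+\mu_{t-1}\le1$, which is (6).

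In particular $(t-1)\mu_1\le1$, that is, $\sigma_1^2\ge t$. Together with (2) this proves the upper bound, and Theorem 5.1 shows that it is attained. $\diamondsuit$

### 5.3 Equations and nonnegative variables

In this subsection only, the system has $m$ inequalities, $m'$ equations, $n$ free variables and $n'$ nonnegative variables. All entries of $[A,b]$ may be corrected, and the sign restrictions on the variables are kept.

**Theorem 5.4.** *If $k=m+m'-n\ge1$, the largest ratio between the optimal correction cost and $\|[A,b]\|_2$ is*
$$\Big\lceil\frac{\max\{m,\ n'+1\}}{k}\Big\rceil^{-1/2}.$$

**Proof -** Write $[A,-b]=[F,W]$, where $F$ holds the $n$ columns of the free variables. Let $\nu(z)$ be the norm of $z$ after its inequality components have been replaced by their positive parts. The argument for (1), together with continuity, shows that the cost is
$$\rho=\min\{\nu(Fx+Ww):\ w\ge0,\ \|x\|^2+\|w\|^2=1\}.$$

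For the upper bound let $\|[F,W]\|_2=1$, so that $\rho\le1$. If $m>k$, put $w=0$ and restrict $x$ to a subspace of dimension $n-m'=m-k$ on which the equation rows vanish. Theorem 5.3 then gives $\rho^2\le1/\lceil m/k\rceil$.

Next let $l=\lceil(n'+1)/k\rceil$. We may assume that $F$ has independent columns, since otherwise $\rho=0$. The projector $Q$ onto the null space of $F^T$ then has rank $k$. Theorem 5.2 gives nonnegative $w_1,\dots,w_l$, with disjoint supports and not all zero, that have a common image $v=QWw_a$. If $w_1$ is the longest of them, then
$$l^2\|v\|^2=\Big\|QW\sum_aw_a\Big\|^2\le\sum_a\|w_a\|^2\le l\|w_1\|^2 .$$
There is an $x$ with $Fx+Ww_1=v$. Hence $\rho^2\le1/l$, which completes the upper bound.

For sharpness, let $t'=\lceil\max\{m,n'+1\}/k\rceil$. Give each of $\min\{m',n\}$ equations the form $x_i=0$, using distinct free variables that appear nowhere else. The remaining rows outnumber the remaining free variables by $k$. There are $m$ such rows if $m'\le n$, and $k$ otherwise. Divide them into $k$ nonempty blocks of sizes $l_j\le t'$. Also divide the $n'+1$ coordinates of $w$ into $k$ possibly empty groups $w^{(j)}$ of sizes at most $t'$. Let block $j$ of $Fx+Ww$ be
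$$A_{l_j}x^{(j)}+\big(\mathbf 1^Tw^{(j)}\big)\mathbf 1/\sqrt{l_j},$$
where $x^{(j)}$ consists of $l_j-1$ free variables used only in this block. Then $\|[F,W]\|_2^2\le t'$. Since $\mathbf 1^Tw^{(j)}\ge\|w^{(j)}\|$, inequality (5) gives $\rho\ge1$. $\diamondsuit$

### 5.4 The Frobenius norm

We return to $Ax\le b$. Inequality (6) accounts for one of the $s$ larger blocks of $A_*$, and for $s\ge2$ another argument is needed. Two preliminary theorems show that if $\tau$ is small then the constraints nearly split into $k$ groups, with an error linear in $\tau$. In both we assume that $\rho(A)=1$ and use the notation of Theorem 4.1.

Put $q_i=Q_{ii}>0$. There are unit vectors $v_1,\dots,v_m\in\Re^k$ such that
$$Q_{ij}=\sqrt{q_iq_j}\,g_{ij},\qquad g_{ij}=v_i^Tv_j,\qquad\sum_iq_iv_iv_i^T=I .$$
In particular
$$\sum_iq_i=k,\qquad\sum_lq_lg_{il}g_{lj}=g_{ij},\qquad\sum_jq_jg_{ij}^2=1.\tag{7}$$
Let $G=(g_{ij})$, $S=(\sqrt{q_iq_j}\,g_{ij}^2)$ and $\omega=(\sqrt{q_i})$. The matrix $S$ has trace $k$ and is positive semidefinite by the Schur product theorem. Its entries are nonnegative and $S\omega=\omega$, so $S\preceq I$. We measure the failure to split by
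$$\delta=\sum_{i,j}q_iq_j\,g_{ij}^2(1-g_{ij})=k-\langle Q,S\rangle .$$
This number vanishes exactly when any two of the $v_i$ are equal or orthogonal.

Let $B$ be a random $k$-element subset of $\{1,\dots,m\}$, chosen with probability $\det Q_B$. This is the determinantal measure of the projector $Q$. It satisfies [Lyon03]
$$\Pr(J\subseteq B)=\det Q_J=\det G_J\prod_{i\in J}q_i\qquad\text{for every set }J.\tag{8}$$

**Theorem 5.5.** *If $\rho(A)=1$, then $\delta\le C\tau$, where $C=\min\{k+1,\ 2\cdot10^{26}\}$.*

**Proof -** For a polynomial $f(g)$ put
$$[f]=\sum_{i,j}\sqrt{q_iq_j}\,M_{ij}\,f(g_{ij}).$$
Since $M\preceq Q\preceq I$ and $MQ=Q$,
$$[1]\le k,\qquad[g]=k,\qquad[g^2]\le k-\delta.\tag{9}$$

The matrix $\omega\omega^T-2Q+S$ has the nonnegative entries $\sqrt{q_iq_j}(1-g_{ij})^2$, and its eigenvalues are at most $k+1$. Put $a_i=\sqrt{M_{ii}}$, so that $M_{ij}\ge-a_ia_j$ and $\|a\|^2=\tau$. Then
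$$-\delta\ge[(1-g)^2]\ge-a^T(\omega\omega^T-2Q+S)a\ge-(k+1)\tau .$$
This proves the first bound. For the bound independent of $k$ we test copositivity on a random vector supported on $B$.

*Step 1: an expectation.* Let $N_{ij}=M_{ij}/\sqrt{q_iq_j}$. The matrix $N$ is copositive, and $\mathbb E\operatorname{tr}N_B=\tau$. Also $N=G-R$, where $R\succeq0$ and $R_{ii}\le1$. Define
$$h(g)=1+3(1-g)^2=4-6g+3g^2 .$$
Then
$$(1-g^2)h(g)+3g^2(1-g)^2=4-6g+2g^2,$$
and $[4-6g+2g^2]\le-2\delta$ by (9). From $N_{ij}\ge-(N_{ii}+N_{jj})/2$, $(1-g_{ij})^2\le4$ and (7), we get $[g^2(1-g)^2]\ge-4\tau$. Applying $h$ to matrices entrywise and using (8), we conclude that
$$\mathbb E\langle N_B,h(G_B)\rangle=\tau+[(1-g^2)h]\le13\tau-2\delta.\tag{10}$$

*Step 2: a positive test vector.* Fix $B$. Let $G_B$ have eigenvalues $\lambda_a$ and orthonormal eigenvectors $w_a$. Put
$$\zeta_a=(\lambda_a-13)^+,\qquad Z=\sum_a\zeta_aw_aw_a^T,\qquad\Gamma=G_B-Z .$$
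Then $0\preceq\Gamma\preceq13I$ and $\Gamma_{ii}\le1$. Hence $|\Gamma_{ij}|\le1$ and $\sum_j\Gamma_{ij}^2\le13$.

We have
$$|(\log h)''(g)|=\frac{6\,|1-3(1-g)^2|}{(1+3(1-g)^2)^2}\le6 ,$$
so $\log h(g)=\log4-\tfrac32g+\varepsilon(g)$ with $|\varepsilon(g)|\le3g^2$. The matrix $\varepsilon(\Gamma)$, formed entrywise, has absolute row sums at most 39. Therefore
$$\Sigma=59I-\tfrac32\Gamma+\varepsilon(\Gamma)\succeq0 .$$

Let $\xi$ be a centered Gaussian vector with covariance $\Sigma$, and let $u_i=2\exp(\xi_i-\Sigma_{ii}/2)$. The mean of $u_iu_j$ is $4\exp(\Sigma_{ij})$. This equals $h(\Gamma_{ij})$ for $i\neq j$, and $e^{59}h(\Gamma_{ii})\le4e^{59}$ for $i=j$. Since $u>0$, we have $u^TN_Bu\ge0$, and averaging over $\xi$ gives
$$0\le\langle N_B,h(\Gamma)\rangle+4e^{59}\operatorname{tr}N_B.\tag{11}$$

*Step 3: replacing $\Gamma$ by $G_B$.* We have $h(\Gamma)-h(G_B)=6Z-3Y$, where $Y=Z\circ(G_B+\Gamma)$. By the Schur product theorem, $0\preceq Y\preceq2Z\circ G_B$. Since $-R_B\preceq N_B\preceq G_B$,
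$$\langle N_B,6Z-3Y\rangle\le6\langle G_B,Z\rangle+6\langle R_B,Z\circ G_B\rangle .$$

The numbers $D_{ab}=(w_a\circ w_b)^TR_B(w_a\circ w_b)$ are nonnegative and symmetric in $a$ and $b$. They satisfy $\sum_bD_{ab}=\sum_iR_{ii}(w_a)_i^2\le1$. As $(\lambda_a-\lambda_b)(\zeta_a-\zeta_b)\ge0$,
$$\langle R_B,Z\circ G_B\rangle=\sum_{a,b}D_{ab}\lambda_a\zeta_b\le\sum_{a,b}D_{ab}\lambda_a\zeta_a\le\langle G_B,Z\rangle .$$
Thus
$$\langle N_B,h(\Gamma)\rangle\le\langle N_B,h(G_B)\rangle+12\langle G_B,Z\rangle.\tag{12}$$

*Step 4: the error term.* Since $(\lambda-13)^+\le(\lambda-1)^2/48$,
$$48\langle G_B,Z\rangle\le\sum_a\lambda_a(\lambda_a-1)^2=\operatorname{tr}(G_B-I)^2+\operatorname{tr}(G_B-I)^3 .$$
The matrix $G_B-I$ has zero diagonal, so (8) gives
$$\mathbb E\operatorname{tr}(G_B-I)^2=\sum_{i,j}q_iq_jg_{ij}^2(1-g_{ij}^2)=k-\operatorname{tr}S^2\le2\delta .$$
Write $\pi_{ijl}=g_{ij}g_{jl}g_{li}$. The Gram determinant of $v_i,v_j,v_l$ vanishes when an index is repeated, so (8) and (7) give
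$$\begin{aligned}\mathbb E\operatorname{tr}(G_B-I)^3&=\sum_{i,j,l}q_iq_jq_l\,\pi_{ijl}\big(1-g_{ij}^2-g_{jl}^2-g_{li}^2+2\pi_{ijl}\big)\\&=k-3\operatorname{tr}S^2+2\operatorname{tr}S^3\ \le\ k-\operatorname{tr}S^2\ \le\ 2\delta ,\end{aligned}$$
where we used $0\preceq S\preceq I$. Hence $12\,\mathbb E\langle G_B,Z\rangle\le\delta$.

Now insert (12) into (11), take expectations and use (10). The result is
$$0\le13\tau-2\delta+\delta+4e^{59}\tau ,$$
and $13+4e^{59}<2\cdot10^{26}$. $\diamondsuit$

**Theorem 5.6.** *If $\rho(A)=1$, there is a family $\mathcal J$ of at most $k$ disjoint nonempty subsets of $\{1,\dots,m\}$ such that*
$$\sum_{J\in\mathcal J}\lambda_{\max}(Q_J)\ge k-11\delta .$$

**Proof -** Let $J_i=\{j:g_{ij}>5/6\}$ and $\delta_i=\sum_jq_jg_{ij}^2(1-g_{ij})$. The matrices $Q_{J_i}$ and $\sum_{j\in J_i}q_jv_jv_j^T$ have the same nonzero eigenvalues. Testing the second one on $v_i$ and using (7), we get
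$$\lambda_{\max}(Q_{J_i})\ge\sum_{j\in J_i}q_jg_{ij}^2\ge1-6\delta_i .$$
By (8), $\mathbb E\sum_{i\in B}\delta_i=\delta$.

If $J_i$ and $J_l$ meet, the angle between $v_i$ and $v_l$ is less than $2\arccos(5/6)$. Then $g_{il}>7/18$, and so $1-g_{il}^2\le10g_{il}^2(1-g_{il})$. By (8), the expected number of such unordered pairs in $B$ is at most $5\delta$.

Delete from $B$ one index of each such pair. The sets $J_i$ of the remaining indices are disjoint, and the sum of their $\lambda_{\max}(Q_{J_i})$ has expectation at least $k-5\delta-6\delta$. Some choice of $B$ gives at least this value. $\diamondsuit$

**Theorem 5.7.** *Let $m>n\ge1$ and $k=m-n$. Then*
$$R_F(m,n)=\frac1{\sqrt{T+1}}$$
*in each of the following cases:*

*a) $m\ge2n$;*

*b) $m\equiv0$ or $1\pmod k$;*

*c) $m\ge45k(k+1)$, or $m\le(1+10^{-28})n$.*

*For all other sizes,*
$$1\le R_F(m,n)\sqrt{T+1}\le\sqrt{14/13}<1.04 .$$
*If $m\le2n$ and b) or c) holds, then in every system attaining $R_F(m,n)$ the matrix $A$ equals $A_*$, up to a positive factor, a permutation of the rows and an orthogonal change of variables.*

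**Proof -** The lower bound is Theorem 5.1. For the exact value it suffices to show that $\rho(A)=1$ implies $\|A\|_F^2\ge T$. Indeed, scaling and (2) then give, for every system,
$$\|[A,b]\|_F^2\ge T\rho(A)^2+\|b\|^2\ge(T+1)\rho(A,b)^2.\tag{13}$$

*Case a).* Here $T=2n$, and the claim follows from (3).

For the other two cases we use the convex function
$$\chi(\lambda)=\max\{1+r\lambda,\ -1-(r-1)\lambda\}.$$
We write $\operatorname{tr}\chi(X)$ for the sum of $\chi$ over the eigenvalues of $X$. For $\mu>0$, the inequalities $1/\mu\ge2l-l^2\mu$ with $l=r$ and $l=r-1$ together say that
$$1/\mu\ge2r-1-r(r-1)\mu+\chi(-\mu).$$
Sum this over $\mu_1,\dots,\mu_n$, and recall that $\sum_j\mu_j=k-\tau$ and $T=2rn-r(r-1)k$. We obtain
$$\|A\|_F^2-T\ \ge\ r(r-1)\tau+\sum_{j=1}^n\chi(-\mu_j).\tag{14}$$

*Case b).* Using the second branch of $\chi$ for every $j$ gives
$$\sum_j\chi(-\mu_j)\ge-n+(r-1)(k-\tau)=-s-(r-1)\tau .$$
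If $s=1$, then $t=r+1$, and we use the first branch for $j\le r$ instead. By (6), this increases the estimate by
$$2r-(2r-1)\sum_{j\le r}\mu_j\ge1 .$$
So for both $s=0$ and $s=1$, (14) gives $\|A\|_F^2-T\ge(r-1)^2\tau\ge0$.

*Case c).* We may assume that $k\ge2$, since $k=1$ falls under b). With $C$ as in Theorem 5.5, we then have $C\ge3$, and either hypothesis gives $r\ge45C$.

We claim that every nonempty index set $J$ satisfies
$$\operatorname{tr}\chi(M_J)\ge r+1-4r\big(1-\lambda_{\max}(Q_J)\big)-(r-1)\operatorname{tr}M_J.\tag{15}$$
If $|J|\ge r+1$, the first branch gives $\operatorname{tr}\chi(M_J)\ge|J|+r\operatorname{tr}M_J\ge r+1$, which is enough. If $|J|\le r$, use the first branch for $\lambda=\lambda_{\max}(M_J)$ and the second for the other eigenvalues. This gives
$$\operatorname{tr}\chi(M_J)\ge r+1-(2r-1)(1-\lambda)-(r-1)\operatorname{tr}M_J .$$
Since $M\succeq2Q-I$, we have $1-\lambda\le2(1-\lambda_{\max}(Q_J))$, and (15) follows.

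Take the family $\mathcal J$ of Theorem 5.6 and complete it to a partition by adding singletons. By convexity, $\operatorname{tr}\chi(M)\ge\sum_w\chi(w^TMw)$ when $w$ runs through any orthonormal basis. Choose a basis made of eigenvectors of the diagonal blocks of this partition. Each added singleton contributes $\chi(M_{ii})>0$, so
$$\operatorname{tr}\chi(M)\ge\sum_{J\in\mathcal J}\operatorname{tr}\chi(M_J).$$
Now use (15), together with $\chi(1)=r+1\le4r$ and $|\mathcal J|\le k$:
$$\begin{aligned}\sum_j\chi(-\mu_j)&=\operatorname{tr}\chi(M)-(r+1)k\\&\ge-4r\Big(k-\sum_{J\in\mathcal J}\lambda_{\max}(Q_J)\Big)-(r-1)\tau\\&\ge-44r\delta-(r-1)\tau .\end{aligned}$$
By (14) and Theorem 5.5,
$$\|A\|_F^2-T\ge\big((r-1)^2-44rC\big)\tau\ge r(C-2)\tau\ge0 .$$

*The remaining sizes.* Here $m<2n$, so $r\ge2$. With $\theta=s/k$,
$$T-\frac{mn}k=k\theta(1-\theta),\qquad\frac{mn}k=k(r+\theta)(r-1+\theta)\ge k(2+\theta)(1+\theta).$$
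Since $14\theta^2-10\theta+2>0$, we have $(2+\theta)(1+\theta)\ge13\theta(1-\theta)$. Hence $mn/k\ge\frac{13}{14}T$. By (4), inequality (13) holds with $mn/k$ in place of $T$, and the stated bound follows.

*Equality.* Let $m\le2n$, so that $r\ge2$, and let b) or c) hold. After scaling, equality in (13) requires $\rho(A)=1$ and $\|A\|_F^2=T$. In both cases the coefficient of $\tau$ obtained above is positive, so $\tau=0$. Then $M$ has zero diagonal, and hence nonnegative entries.

Permute the indices so that $M$ is block diagonal with irreducible blocks. By the Perron–Frobenius theorem, each block has a simple nonnegative largest eigenvalue, and by Theorem 4.1 this eigenvalue is 1. So there are exactly $k$ blocks, of orders $n_j+1$ say. The $n_j$ negative eigenvalues of block $j$ sum to $-1$. Therefore
$$T-n=\sum_{i=1}^n\frac1{\mu_i}\ \ge\ \sum_{j=1}^kn_j^2\ \ge\ \sum_{j=1}^k(m_j-1)^2=T-n .$$
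Equality forces the orders to be the numbers $m_j$, and all negative eigenvalues of block $j$ to equal $-1/n_j$. That block is then $(1+1/n_j)ww^T-I/n_j$ for a positive unit vector $w$. Its zero diagonal makes $w$ constant. Hence $AA^T=I-M^{-1}=A_*A_*^T$, which proves the last statement. $\diamondsuit$

## 6 Conclusion and further work

We have determined the largest optimal correction of $m$ linear inequalities in $n<m$ unknowns, relative to the spectral norm of the data. The result extends to systems with equations and nonnegative variables that have more constraints than free variables. Unlike the TLS, where the number of equations plays no role, the worst case is governed by the integer $\lceil m/(m-n)\rceil$.

For the Frobenius norm of the data the answer is incomplete. It is exact in the three cases of Theorem 5.7, and within 4% otherwise. We conjecture that $R_F(m,n)=(T+1)^{-1/2}$ for all $m>n$. The smallest size left open is $m=8$, $n=5$. We made no attempt to optimize the constant $10^{-28}$, but reaching this size will probably take a different argument.

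The same question can be asked for structured corrections, such as those that preserve the zero coefficients of the model. Formula (1) no longer applies there, and a substitute for Theorem 4.1 would be needed.
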